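# The Number of Disks in a Perfect-Information Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** It was recently proposed to rate players through decompositions that reproduce who beats whom, so that the number of disk components depends on the sign pattern of a game rather than on its rank. We determine this number exactly for every finite, deterministic, win-lose game of perfect information. It is a signed count of positions, computed by backward induction in time linear in the game tree. The same count gives the exact sign-rank of the outcome matrix. For games with draws, we determine the number of disks up to a constant factor. As consequences, discarding amplitudes saves at most a factor proportional to the length of the game, and Hex on an $r\times r$ board requires $(r^2)!\,r^{-5/4+o(1)}$ disks. The lower bound comes from a Borsuk–Ulam theorem for a symmetry of order four. We also settle a conjecture of Vadori and Savani on cyclic disks.

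## 1 INTRODUCTION

An Elo rating describes a player by one number, and therefore cannot describe a cycle such as rock-paper-scissors. A common remedy is to write the antisymmetric matrix of pairwise results as a sum of rank-two components called *disks*, each of which adds two numbers per player [2, 3, 4]. The normal (Schur) decomposition does this with a number of disks equal to half the rank.

Vadori and Savani [1] observed that transitive and cyclic relations depend only on signs, so that the relevant quantity is the *sign-rank*. They showed that one disk captures any transitive game without ties. They also fitted three disks, with high sign accuracy, to samples of up to 100 players of Hex, Go, connect four and other board games. This raises the question studied here: *how many disks does the game itself have?*

The known bounds are far apart. Sign-rank is NP-hard to compute [7]. Rajkumar et al. [6] characterized the tournaments that need one disk and gave general bounds. For board games, the rank is at most proportional to the size of the game tree, as in the sequence form [8]. In the other direction, Czarnecki et al. [5] showed that if each side can signal one of $t$ messages before the result is decided, then every $t\times t$ pattern of results occurs among the players. By counting [9], this forces $\Omega(t)$ disks. Each pair of messages leads to a different position, so this argument stops at the square root of the size of the tree. It leaves room for signs to be quadratically cheaper than payoffs.

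**Outline of the paper.** In Section 2 we give each position a charge in $\{-1,0,1\}$, according to which side makes the moves that decide the game. The number of disks is the total charge, with a correction at the root. In Section 3 we explain the lower bound, which builds a topological obstruction from the leaves upwards. The classical Borsuk–Ulam theorem then yields only half of the required number of disks, and antisymmetry yields the other half. Section 4 evaluates the formula on examples. Proofs are in the appendix.

**Our contributions.** *Exact number of disks.* We give a formula valid for every win-lose game tree, together with an optimal decomposition. *Exact sign-rank.* We compute the sign-rank of the outcome matrix of every such tree. *Limits of ordinal compression.* With or without draws, the number of disks is proportional to the number of endgames. For Hex, it is governed by the four-arm exponent of critical percolation. *Cyclic disks.* We prove one direction of Conjecture 1 of [1] and disprove the other.

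## 2 THE SIGN PATTERN OF A GAME TREE: FROM BACKWARD INDUCTION TO DISKS

**Notations.** We write $Disk(u,v):=uv^T-vu^T$, and $\mathbf 1$ for the all-ones vector. The positive and negative parts of a number or vector $x$ are $x^+$ and $x^-$, so that $x=x^+-x^-$. The bracket $[E]$ equals $1$ if $E$ holds and $0$ otherwise.

The sign-rank of a $\pm1$ matrix is the least rank of a real matrix with the same signs. For an antisymmetric matrix we follow [1]: the minimum is taken over antisymmetric matrices with the same signs, zeros included.

**Setup and definitions.** A *game tree* $G$ is a finite rooted tree. Each internal node, or *position*, belongs to White or to Black. Each leaf carries White's result in $\{-1,0,1\}$, and $G$ is *win-lose* if the result $0$ does not occur. There are no chance moves, and different histories are different positions.

A strategy selects a move at each position of its side. Let $\Sigma$ and $T$ be the strategy sets of White and Black. The *outcome matrix* $M$ records the result $M(\sigma,\tau)$ of each pair.

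**Definition 1. (Meta game, disk number)** A player is a pair $i=(\sigma_i,\tau_i)\in\Sigma\times T$. As in [5], two players meet once with each colour, which gives the meta game
$$P_{ij}:=\tfrac12\big(M(\sigma_i,\tau_j)-M(\sigma_j,\tau_i)\big).$$
The *disk number* $K(G)$ is the least number of disks whose sum $D$ satisfies $P_{ij}>0\Rightarrow D_{ij}>0$ for all $i,j$.

Thus $K(G)$ is the number of components needed for perfect sign accuracy on the nonzero entries of $P$, which is the metric reported in [1].

**Definition 2. (Reduced tree, endgames)** A position is *open* if two leaves below it have different results. A tree is *reduced* if all positions are open, each has at least two moves, and the two sides alternate. A move to a leaf is *final*. An *endgame* is a position all of whose moves are final, and $\ell$ denotes the number of endgames.

To reduce a tree, we replace positions that are not open by leaves, contract forced moves, and merge consecutive moves of the same side. This changes $M$ only by removing repeated rows and columns, so it preserves all quantities of interest. From now on $G$ is reduced and is not a single leaf.

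We first show that nothing is gained over the normal decomposition if ties must also be reproduced.

**Proposition 1. (With ties, sign-rank equals rank)** *The meta game of a win-lose game tree has sign-rank equal to its rank.*

Without that constraint, the gain can be unbounded. Consider the *centipede* with $h$ positions on a line. The side to move may stop and win, or pass, and passing at the last position loses. Its normal decomposition has $\lceil h/2\rceil$ disks, yet one disk will turn out to predict all its decisive matches.

**Definition 3. (Charge)** The charge $s(v)$ of a position $v$ is $+1$ if all final moves in the subtree of $v$ are made by the side to move at $v$. It is $-1$ if they are all made by the other side, and $0$ otherwise. We write $s_0$ for the charge of the root and $\kappa$ for the total charge of all other positions.

**Theorem 1. (Exact disk number and sign-rank)** *For every win-lose game tree,*
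$$K(G)=\kappa+[s_0=1],\qquad \text{sign-rank}(M)=\kappa+[s_0\ge0].$$
*Moreover $\frac{\ell+1}{2}\le K(G)\le\ell$, and one disk of an optimal decomposition can be taken to be a transitive component $Disk(\Phi,\mathbf 1)$.*

This is our main result. One pass through the tree computes both numbers, although $M$ and $P$ can be exponentially larger than the tree. The case $K(G)=1$ identifies the games that a single rating can describe.

**Corollary 1.1. (Ordinal potentials)** *A win-lose game tree admits a rating $\Phi$ with $P_{ij}>0\Rightarrow\Phi_i>\Phi_j$ if and only if $\ell=1$, that is, if and only if its positions form a single path.*

The number of endgames remains the right parameter when draws are possible, as in chess and connect four.

**Theorem 2. (Games with draws)** *Every game tree satisfies $\ell/4\le K(G)\le2\ell$. If every play has at most $h$ moves, then the normal decomposition of $P$ has at most $4h\,K(G)$ disks.*

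The centipede shows that the factor $h$ cannot be removed.

**Cyclic disks.** One may ask whether the transitive component in a decomposition can be traded for a cyclic one. Recall that an antisymmetric matrix is *regular* if it has no off-diagonal zero, and *cyclic* if some cycle of wins visits every player. Conjecture 1 of [1] states that the cyclic regular games are exactly those whose sign-rank can be attained by cyclic disks alone. The next result applies to arbitrary regular games.

**Proposition 2. (Attaining the sign-rank with cyclic disks)** *A regular game with at least two players attains its sign-rank with cyclic disks alone if and only if it is not transitive.*

Cyclic games therefore have the conjectured property. The converse fails, for example for rock-paper-scissors with a fourth player who beats everyone. We do not address the variant in which all disks must share one maximal cycle.

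## 3 BUILDING AN OBSTRUCTION BY BACKWARD INDUCTION

**Two dimensions per node.** We attach integers $a(v),b(v)$ to every node. Both are zero at a leaf. At a White position, $a(v)$ is the total charge strictly below $v$, and $b(v):=a(v)+s(v)$. At a Black position, the roles of $a$ and $b$ are exchanged.

Since the sides alternate, $a$ is additive over the children of a White position, and $b$ over those of a Black position. In addition,
$$\chi(v):=b(v)-a(v)=\begin{cases}+1&\text{if }v\text{ is a position and only White has final moves in its subtree},\\-1&\text{if }v\text{ is a position and only Black does},\\ \phantom{+}0&\text{otherwise.}\end{cases}$$
The two formulas of Theorem 1 are the values of $\max(a,b)$ and $\min(a,b)+1$ at the root. Let $M_v$ be the outcome matrix of the subtree of $v$. The upper bounds come from the following construction.

**Proposition 3. (Optimal representation)** *For every position $v$ there is a matrix*
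$$F(\sigma,\tau)=f(\sigma)+g(\tau)+B(\sigma,\tau),\qquad \operatorname{rank}B\le\max(a(v),b(v))-1,$$
*with $\operatorname{sign}F=M_v$. One can take $g=0$ if $\chi(v)=1$, and $f=0$ if $\chi(v)=-1$.*

**Witnesses.** For the lower bounds we use continuous families of signed mixtures of strategies, in which every encounter contributes with the same sign.

**Definition 4. (Witness)** A witness of size $k$ for a $\pm1$ matrix $M$ consists of an integer $N\ge k$ and continuous, odd, positively homogeneous maps
$$e:\mathbb R^N\to\mathbb R^{N-k},\qquad x:\mathbb R^N\to\mathbb R^\Sigma,\qquad y:\mathbb R^N\to\mathbb R^T,$$
such that whenever $z\neq0$ and $e(z)=0$,
$$x(z)\ne0,\qquad y(z)\neq0,\qquad x_\sigma(z)\,M(\sigma,\tau)\,y_\tau(z)\ge0\quad\forall\sigma,\tau.\tag{1}$$
It is *row-balanced* if the entries of $x(z)$ sum to zero at all such $z$, and *column-balanced* if those of $y(z)$ do.

**Proposition 4. (Witnesses of a game tree)** *In a win-lose game tree, every $M_v$ has a column-balanced witness of size $a(v)$, a row-balanced witness of size $b(v)$, and a witness of size $\min(a(v),b(v))+1$.*

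**Proposition 5. (Witnesses give lower bounds)** *If $M$ has a witness of size $k$, its sign-rank is at least $k$. If the witness is row-balanced or column-balanced, then also $K(G)\ge k$.*

Lower bounds on sign-rank from the Borsuk–Ulam theorem were obtained by Hatami, Hosseini and Meng [10], and developed into a general framework by Frick, Hosseini and Vasileuski [12]. The first half of Proposition 5 is their argument. Joining such obstructions under products of concept classes appears in the work of Chornomaz, Moran and Waknine [11]. Proposition 4 alternates this operation between rows and columns, and tracks exactly when a dimension is gained or lost.

The second half of Proposition 5 cannot follow from a bound on classical sign-rank. Indeed, the matrix $F(\sigma_i,\tau_j)$ predicts every decisive match and has rank at most $K(G)+1$, whereas we must show that an antisymmetric predictor has rank at least $2K(G)$. We use one copy of the witness for each colour. Exchanging colours becomes the quarter turn $(z,w)\mapsto(-w,z)$, and each disk becomes one complex coordinate.

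## 4 EXAMPLES

Table 1 evaluates our results on three families. In the binary tree, the sides alternately choose one of two moves for $h$ turns, and the last move names the winner. The charges alternate with depth, so their total is $2^{h-1}-2^{h-2}+\dots\pm1$.

**Table 1:** Endgames, disk number and sign-rank.

| Game | $\ell$ | $K(G)$ | Sign-rank of $M$ |
|---|---|---|---|
| Centipede, $h\ge2$ | $1$ | $1$ | $2$ |
| Binary tree of depth $h$ | $2^{h-1}$ | $\lceil2^h/3\rceil$ | $\lceil2^h/3\rceil$ |
| Hex, $r\times r$ | $(r^2)!\,r^{-5/4+o(1)}$ | $\Theta(\ell)$ | $\Theta(\ell)$ |

A win-lose game tree is also a deterministic communication protocol, and every matrix computed by that protocol consists of rows and columns of $M$, possibly repeated. Theorem 1 therefore gives the largest sign-rank that any prescribed protocol tree can produce. For $h$ alternating bits, the last being the output, this is exactly $\lceil2^h/3\rceil$. Unbounded-error communication cost equals the logarithm of the sign-rank up to an additive constant [13], so for this problem it is $h-O(1)$.

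**Theorem 3. (Hex)** *The disk number of Hex on an $r\times r$ board is $(r^2)!\,r^{-5/4+o(1)}$.*

Up to constants, the factor $r^{-5/4+o(1)}$ is the probability that the last two cells of a randomly filled board decide the winner.

## 5 CONCLUSION AND FUTURE RESEARCH

We have computed the number of disks in every win-lose game tree, and estimated it within a constant factor when draws are allowed. Replacing payoffs by signs compresses unbranched sequences of decisions, but each endgame still costs a constant fraction of a disk.

These results concern exact prediction over all history-dependent pure strategies. They are consistent with the good approximate fits to small populations in [1]. It would be interesting to know how many disks are needed when a small fraction of errors is allowed, or when players see only the current board. An exact formula with draws, and an extension to chance moves, also remain open.

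## A PROOFS AND TECHNICAL COMMENTS

**Remark 1. (Block structure)** Given matrices $M_1,M_2$, let $M_1\oplus M_2$ have row set $\Sigma_1\sqcup\Sigma_2$ and column set $T_1\times T_2$. Its entry in row $\sigma\in\Sigma_l$ and column $(\tau_1,\tau_2)$ is $M_l(\sigma,\tau_l)$. At a White position with children $w_1,\dots,w_t$, we have
$$M_v=M_{w_1}\oplus\dots\oplus M_{w_t}$$
up to repeated rows. A leaf is a $1\times1$ matrix. Black positions are obtained by transposition, so in the inductions below we treat White positions only.

### A.1 Proof of Proposition 1

We first claim that if a game tree has results in $\{0,1\}$ and its outcome matrix has rank $\rho$, then this matrix contains a $\rho\times\rho$ lower triangular submatrix with unit diagonal. This is clear at a leaf.

Consider a White position whose children have ranks $\rho_w$. By Zermelo's theorem, each child has an all-ones row or an all-zeros column. Let $t$ children be of the first kind.

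- For a child of the first kind, remove the last row and column of its triangular submatrix, and call that column its *base*.
- For a child of the second kind, keep the whole submatrix and take the zero column as its base.

In both cases the retained rows vanish on the base. Extend each retained column by the bases of the other children. This gives a block-diagonal triangular submatrix. If $t\ge1$, append an all-ones row and the column made of all the bases.

The resulting size is $\sum_w\rho_w-(t-1)^+$. The rank is at most this number, because the row space is the sum of the children's row spaces, and $t$ of these contain $\mathbf 1$. This proves the claim.

Exchanging the sides if necessary, assume that White has a winning strategy $\sigma_0$ in $G$. Let $Q:=(1-M)/2$ entrywise, and let $\rho$ be its rank. Then $P_{ij}=Q(\sigma_j,\tau_i)-Q(\sigma_i,\tau_j)$, so $\operatorname{rank}P\le2\rho$.

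Let $\sigma^1,\dots,\sigma^\rho$ and $\tau^1,\dots,\tau^\rho$ index a triangular submatrix of $Q$. On the $2\rho$ players $(\sigma_0,\tau^k)$ and $(\sigma^k,\tau^1)$, any antisymmetric matrix with the signs of $P$ has the form
$$\begin{pmatrix}0&C\\-C^T&*\end{pmatrix},$$
where $C$ is triangular with nonzero diagonal. Its rank is therefore at least $2\rho$. ∎

### A.2 Counting charges

Let $m(v)$ be the total charge of the subtree of a position $v$, including $v$. Let $\ell(v)$ be its number of endgames.

**Lemma 1.** *If $s(v)\ge0$, then $\frac{\ell(v)+1}2\le m(v)\le\ell(v)$. If $s(v)=-1$, then $\frac{\ell(v)}2\le m(v)\le\ell(v)-1$.*

**Proof.** At an endgame, $s=m=\ell=1$. Otherwise $m(v)=s(v)+\sum_w m(w)$ and $\ell(v)=\sum_w\ell(w)$, where $w$ ranges over the nonempty set of children that are positions.

- If $s(v)=1$, every such child has charge $-1$. Hence $1+\ell(v)/2\le m(v)\le\ell(v)$.
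- If $s(v)=0$, the other side has a final move, so some such child has charge at least $0$. Summing the children's bounds gives the claim.
- If $s(v)=-1$, all children are positions of charge $1$, and there are at least two. Hence $-1+\frac{\ell(v)+2}{2}\le m(v)\le\ell(v)-1$. ∎

Since $\{a(v),b(v)\}=\{m(v),m(v)-s(v)\}$, both numbers are nonnegative, and at every position
$$\frac{\ell(v)+1}{2}\le\max(a(v),b(v))\le\ell(v).\tag{2}$$

### A.3 Proof of Proposition 3

Let $v$ be a White position. By induction, each child $w$ has a sign representation
$$f_w(\sigma)+B_w(\sigma,\tau),\qquad\operatorname{rank}B_w\le a(w),\qquad f_w=0\text{ if }\chi(w)=-1.\tag{3}$$
Indeed, at a leaf we take $B_w=0$. If $\chi(w)=1$, then $g=0$ and $\max(a,b)-1=a$. In the remaining cases $\max(a,b)=a$, and we absorb $g$ into $B$.

If $\chi(v)=1$, stack the representations (3). The stacked matrix $B$ has rank at most $\sum_wa(w)=a(v)=b(v)-1$, and $g=0$.

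If $\chi(v)\le0$, Black has a final move, so some child $w_0$ is a position with $\chi(w_0)\le0$. By induction it has a representation $f_0+g_0+B_0$ with $\operatorname{rank}B_0\le a(w_0)-1$. For a column $\tau=(\tau_w)_w$, set
$$F(\sigma,\tau):=g_0(\tau_{w_0})+\begin{cases}f_0(\sigma)+B_0(\sigma,\tau_{w_0})&\text{if }\sigma\text{ moves to }w_0,\\ R\,\big(f_w(\sigma)+B_w(\sigma,\tau_w)\big)&\text{if }\sigma\text{ moves to }w\ne w_0.\end{cases}$$
The matrices (3) have no zero entry, so $F$ has the correct signs for large $R$. Its part $B$ has rank at most $a(v)-1=\max(a(v),b(v))-1$. If $\chi(v)=-1$, every child has $\chi=-1$, so $f=0$. ∎

### A.4 Proof of Proposition 4

**Lemma 2.** *Witnesses admit the following operations.*

1. *A witness of size $k\ge1$ gives a row-balanced witness of size $k-1$, and also a column-balanced one.*
2. *If the negative of every row of $M$ is a row of $M$, a witness gives a row-balanced witness of the same size.*
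3. *A witness of size $k_1$ for $M_1$ and a column-balanced witness of size $k_2$ for $M_2$ give a witness of size $k_1+k_2$ for $M_1\oplus M_2$. It is column-balanced if the first one is.*

**Proof.** *Part 1.* Append the coordinate $\sum_\sigma x_\sigma$, or $\sum_\tau y_\tau$, to $e$.

*Part 2.* Let $\bar\sigma$ be a row opposite to $\sigma$, and let $\delta_\sigma$ denote a unit vector. Replace $x$ by $\sum_\sigma x_\sigma(\delta_\sigma-\delta_{\bar\sigma})$, whose entries sum to zero. Suppose that (1) holds and $y_\tau\ne0$. Then every nonzero contribution to a coordinate $\sigma'$ has the sign of $M(\sigma',\tau)y_\tau$. There is thus no cancellation, and (1) is preserved.

*Part 3.* Denote the two witnesses by $(e_l,x_l,y_l)$, and fix a coordinate unit vector $\delta_l\in\mathbb R^{T_l}$. We define the new maps on the sphere $\max(|z_1|,|z_2|)=1$ and extend them homogeneously. Put
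$$p_l:=y_l(z_l)^++(1-2|z_l|)^+\delta_l,\qquad q_l:=y_l(z_l)^-+(1-2|z_l|)^+\delta_l,$$
$$e:=\big(e_1(z_1),e_2(z_2)\big),\qquad x:=\big((2|z_l|-1)^+x_l(z_l)\big)_{l=1,2},\qquad y:=p_1\otimes p_2-q_1\otimes q_2.$$
These maps are continuous. They are odd because negating $z$ exchanges $p_l$ and $q_l$.

Suppose that $e=0$. Some $l$ has $|z_l|=1$, which gives $x\neq0$. For that $l$, the supports of $p_l$ and $q_l$ are disjoint, so the two terms of $y$ do not cancel. The vectors $p_2,q_2$ have the same positive sum, and $p_1,q_1$ are not both zero. Hence $y\ne0$. If the first witness is column-balanced, then $p_1,q_1$ also have equal sums, so the entries of $y$ sum to zero.

Finally, let $x_\sigma\ne0$ with $\sigma\in\Sigma_l$. Then $|z_l|>1/2$, so $p_l=y_l^+$ and $q_l=y_l^-$. Any nonzero entry $y_{(\tau_1,\tau_2)}$ therefore has the sign of $(y_l)_{\tau_l}$, and (1) follows from the corresponding inequality for $M_l$. ∎

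**Lemma 3.** *If $\chi(v)=1$, the negative of every row of $M_v$ is a row of $M_v$.*

**Proof.** White can force either result from every position in the subtree of $v$. This follows by induction: all children of a Black position are positions, and a White position either has a child that is a position, or offers both results.

Given $\sigma$, follow it until it is about to make a final move with result $\lambda$, and from there force $-\lambda$. Since Black makes no final move, this strategy gives the opposite row. ∎

We now prove the proposition by induction. At a leaf with result $\lambda$, the choice $N=0$ gives balanced witnesses of size $0$. The choice $N=1$, $x(z)=z$, $y(z)=\lambda z$ gives a witness of size $1$.

At a White position $v$, repeated use of part 3 of Lemma 2 gives a column-balanced witness of size $\sum_wa(w)=a(v)$.

If $\chi(v)=-1$, this size equals $\min(a(v),b(v))+1$. Part 1 then gives a row-balanced witness of size $b(v)$.

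If $\chi(v)\ge0$, White has a final move, so some child $w_0$, possibly a leaf, has $\chi(w_0)\ge0$. This child has a witness of size $a(w_0)+1$. Combining it with the column-balanced witnesses of the other children gives a witness of size $a(v)+1=\min(a(v),b(v))+1$. A row-balanced witness of size $b(v)$ now follows from part 1 if $\chi(v)=0$, and from part 2 and Lemma 3 if $\chi(v)=1$. ∎

### A.5 Proof of Proposition 5

Suppose that $F=UV^T$ has the signs of $M$, where $U$ has fewer than $k$ columns. The odd map $z\mapsto(e(z),U^Tx(z))$ on $S^{N-1}$ has at most $N-1$ coordinates, so it has a zero by the Borsuk–Ulam theorem. At this zero $x^TFy=0$, whereas (1) gives $x^TFy>0$. This proves the first statement.

For the second we need the following lemma. Its proof uses the parity method of [14, 15].

**Lemma 4. (Quarter turn)** *Let $J(z,w):=(-w,z)$. Every continuous map $\Psi:S^{N-1}\times S^{N-1}\to\mathbb C^{N-1}$ with $\Psi\circ J=\mathrm i\Psi$ has a zero.*

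**Proof.** The case $N=1$ is trivial. Since $J^2=-\mathrm{Id}$, the map $J$ generates a free action of $\mathbb Z_4$. The quotient is a closed smooth manifold of dimension $2N-2$. Maps $\Psi$ as above are the sections of a vector bundle of real rank $2N-2$ over this quotient.

The particular map $(z_t+\mathrm iw_t)_{t<N}$ vanishes exactly when $z$ and $w$ are each equal to $(0,\dots,0,\pm1)$. These four zeros are transverse and form one orbit. The corresponding section therefore has intersection number $1$ modulo $2$ with the zero section. This number is a homotopy invariant and all sections are homotopic, so every section vanishes somewhere. ∎

Let $D=\sum_{t=1}^KDisk(u^t,v^t)$ satisfy Definition 1. For $\xi=(z,w)\in S^{N-1}\times S^{N-1}$, define a signed mixture of players
$$A(\xi):=x(z)^+\otimes y(w)^+-x(z)^-\otimes y(w)^-\in\mathbb R^{\Sigma\times T}.$$
Then $A(-\xi)=-A(\xi)$. Suppose that $e(z)=e(w)=0$. The balanced one of $x(z),y(w)$ has both parts nonzero, and the other has at least one nonzero part. Hence $A(\xi)\ne0$, and likewise $A(J\xi)\ne0$.

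Let player $i$ have sign $\epsilon$ in $A(\xi)$, and let player $j$ have sign $\epsilon'$ in $A(J\xi)$. Then
$$x_{\sigma_i}(z),\quad y_{\tau_i}(w),\quad x_{\sigma_j}(w),\quad y_{\tau_j}(z)\qquad\text{have signs}\qquad\epsilon,\quad\epsilon,\quad-\epsilon',\quad\epsilon'.$$
By (1), $M(\sigma_i,\tau_j)=\epsilon\epsilon'$ and $M(\sigma_j,\tau_i)=-\epsilon\epsilon'$. Thus $P_{ij}=\epsilon\epsilon'$, and $D_{ij}$ has this sign. Consequently
$$A(\xi)^TD\,A(J\xi)>0\qquad\text{whenever }e(z)=e(w)=0.\tag{4}$$

Put $\zeta_i:=(u^t_i+\mathrm iv^t_i)_{t\le K}\in\mathbb C^K$, so that $D_{ij}=\operatorname{Im}(\zeta_i^*\zeta_j)$. Define
$$X(\xi):=\sum_iA_i(\xi)\zeta_i,\qquad\Psi(\xi):=\big(e(z)+\mathrm ie(w),\;X(\xi)-\mathrm iX(J\xi)\big)\in\mathbb C^{N-k+K}.$$
Since $e$ and $X$ are odd, $\Psi\circ J=\mathrm i\Psi$. If $K<k$, Lemma 4 gives a zero of $\Psi$. At this zero $e(z)=e(w)=0$ and $X(J\xi)=-\mathrm iX(\xi)$, so
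$$A(\xi)^TD\,A(J\xi)=\operatorname{Im}\big(X(\xi)^*X(J\xi)\big)=-|X(\xi)|^2\le0.$$
This contradicts (4). ∎

### A.6 Proof of Theorem 1

Let $a,b$ be the values at the root and $c:=\max(a,b)$. Propositions 4 and 5 give $K(G)\ge c$ and $\text{sign-rank}(M)\ge\min(a,b)+1$.

Take $F$ from Proposition 3. Its rank is at most $c$ if $a\neq b$, and at most $c+1$ if $a=b$. In both cases this bound equals $\min(a,b)+1$.

Let $D_{ij}:=F(\sigma_i,\tau_j)-F(\sigma_j,\tau_i)$. If $P_{ij}>0$, the first value of $F$ is positive and the second is negative, so $D_{ij}>0$. The terms $f$ and $g$ contribute $Disk(\Phi,\mathbf 1)$, with $\Phi_i:=f(\sigma_i)-g(\tau_i)$. Each rank-one term of $B$ contributes one further disk. Hence $K(G)\le c$. The bounds in terms of $\ell$ are (2). ∎

### A.7 Proof of Theorem 2

*Lower bound.* Let $G^+$ and $G^-$ be obtained by awarding all draws to White and to Black, respectively. Both relabellings are monotone, so a match won in $G^\pm$ is also won in $G$. Hence $K(G)\ge K(G^\pm)$.

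Each endgame of $G$ stays open in at least one of the two trees. Reducing $G^\pm$ only replaces positions that are no longer open by leaves. One of the two reduced trees therefore has at least $\ell/2$ endgames, and Theorem 1 gives $K(G)\ge\ell/4$.

*Upper bound.* Partition the positions into $\ell$ downward paths, each ending at an endgame. Fix one such path $v_1,\dots,v_k$. For a strategy $\sigma$ of either side, define three numbers:

- $\iota(\sigma)$ is $1$ if $\sigma$ is consistent with reaching $v_1$, and $0$ otherwise.
- $t(\sigma)$ is the first index of a position of its side at which $\sigma$ leaves the path, or $k+1$ if there is none. Every move at $v_k$ leaves the path.
- $\lambda(\sigma)$ is the result of that move if it exists and is final, and $0$ otherwise.

Opposing strategies always have different values of $t$. Let $F$ be the sum, over all paths, of
$$\iota(\sigma)\iota(\tau)\Big(\lambda(\sigma)R^{\,t(\tau)-t(\sigma)}+\lambda(\tau)R^{\,t(\sigma)-t(\tau)}\Big).$$
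Then $\operatorname{rank}F\le2\ell$. A nonzero term has a positive exponent exactly when it describes the final move actually played and that move is not a draw. Thus
$$F(\sigma,\tau)=M(\sigma,\tau)R^{p}+O(\ell/R)$$
for some $p=p(\sigma,\tau)\ge1$. For large $R$, a better result therefore always has a larger value of $F$. The matrix $F(\sigma_i,\tau_j)-F(\sigma_j,\tau_i)$ then satisfies Definition 1 with $2\ell$ disks.

*Normal decomposition.* The plays whose final move is made at a given position contribute a matrix of rank at most one to $M$. There are at most $h\ell$ positions, so $\frac12\operatorname{rank}P\le h\ell\le4hK(G)$. ∎

### A.8 Proof of Proposition 2

A regular transitive game has sign-rank two [1], and a single disk with its signs is transitive.

Now let $P$ be regular and not transitive. It contains a cycle, say $1\to2\to3\to1$. Let $D_{ij}=\omega(\zeta_i,\zeta_j)$ attain its sign-rank $2K$, where $\zeta_i\in(\mathbb R^2)^K$ and $\omega$ is the sum of the $K$ coordinate determinants. A regular disk is either transitive or cyclic [4]. It therefore suffices to make every coordinate disk regular and contain this cycle. For $K=1$ there is nothing to do.

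For $K\ge2$, perturb the vectors so that $\zeta_1,\zeta_2,\zeta_3$ are linearly independent. Write the positive vector $(D_{23},D_{31},D_{12})$ as a sum $d^1+\dots+d^K$ of positive vectors, with $d^1$ and $d^2$ not proportional. For $d^t=(\alpha,\beta,\gamma)$, consider the planar vectors
$$(1,0),\qquad(0,\gamma),\qquad(-\alpha/\gamma,-\beta).$$
Their determinants for the pairs $23,31,12$ are $\alpha,\beta,\gamma$, and their linear relations are the multiples of $d^t$. Concatenating over $t$ gives independent vectors $\eta_1,\eta_2,\eta_3$ with the same $\omega$-products as $\zeta_1,\zeta_2,\zeta_3$.

By Witt's extension theorem, a linear bijection between subspaces that preserves $\omega$ extends to a symplectic automorphism. Apply to all players an automorphism that sends $\zeta_i$ to $\eta_i$ for $i\le3$. This leaves $D$ unchanged and puts the cycle in every coordinate disk. A final small perturbation makes these disks regular without changing the signs of $D$. ∎

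### A.9 Proof of Theorem 3

Let $L:=r^2$. Playing on until the board is full does not change the winner, and gives $k:=\lceil L/2\rceil$ white cells. Let $\theta$ be the probability that, in a uniform colouring with $k$ white cells, exchanging a uniform white cell and a uniform black cell changes the winner.

*Step 1: $\ell=\Theta(L!\,\theta)$.* Open positions have at least two empty cells, so reducing the tree only prunes it. There are $L!/t!$ histories with $t$ empty cells. For $t=2$, a fraction $\theta$ of them are open, and these are endgames. Hence $\ell\ge L!\,\theta/2$.

For general $t$, an open history has at most $2^t$ final colourings, and these are connected by exchanges among its empty cells. Some such exchange changes the winner. A uniform completion and a uniform exchange find it with probability at least $2^{-t}t^{-2}$.

When the history is uniform, the resulting colouring and exchange are distributed as in the definition of $\theta$. The fraction of open histories is therefore at most $2^tt^2\theta$. Summing over $t$ gives
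$$\ell\le L!\,\theta\sum_{t\ge2}\frac{2^tt^2}{t!}=O(L!\,\theta).$$

*Step 2: pivotal cells.* Let $Y$ count the white cells whose recolouring turns a White win into a loss. Under independent fair colours, there are a constant $c>0$ and a sequence $\pi_r=r^{3/4+o(1)}$ such that
$$\mathbb EY\le\pi_r/c,\qquad\Pr(Y\ge c\pi_r)\ge c.\tag{5}$$
Here $\pi_r$ is $r^2$ times the four-arm probability, whose exponent $5/4$ is due to Smirnov and Werner [16]. The inequalities (5) are the standard first and second moment estimates for pivotal sites [17, 18], combined with colour symmetry.

We transfer (5) to colourings with exactly $k$ white cells. Fix $\Theta(L)$ disjoint groups, each consisting of an interior cell and its six neighbours. Call a centre *dead* if all six neighbours are black. A dead cell lies on no white crossing, so $Y$ does not depend on its colour. Except with probability $e^{-\Omega(L)}$, there are $\Omega(L)$ dead cells, and $\Omega(L)$ of them are black.

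Let $W$ be the number of white cells, and let $\mathcal F$ reveal all colours except those of the dead cells. Given $\mathcal F$, the hidden colours are fair coins. When there are $\Omega(L)$ of them, binomial estimates give $\Pr(W=k\mid\mathcal F)=O(1/r)$. For any fixed $C$, this probability is also $\Omega(1/r)$ on the event $|\mathbb E[W\mid\mathcal F]-k|\le Cr$.

By Chebyshev's inequality, that event has probability at least $1-c/2$ for large $C$. Since $Y$ is $\mathcal F$-measurable and $\Pr(W=k)=\Theta(1/r)$, the estimates (5) yield
$$\mathbb E[Y\mid W=k]=\Theta(\pi_r).$$

*Step 3: conclusion.* Exchanges are reversible, so $\theta$ is twice the probability of turning a White win into a loss. For this to happen, it is necessary that the chosen white cell be counted by $Y$. It is sufficient that, in addition, the chosen black cell be dead.

A constant fraction of the black cells are dead, outside an event whose probability remains exponentially small given $W=k$. Hence $\theta=\Theta(\pi_r/L)=r^{-5/4+o(1)}$. Step 1 and Theorem 1 complete the proof. ∎
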